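# A contracting conditional gradient method for multiobjective optimization: Pareto optimal limits and optimal oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex composite multiobjective problems on a compact convex set, where the smooth parts have $\nu$-Hölder gradients. For $\nu=1$, Gebrie and Fukuda gave an adaptive conditional gradient method whose limit points are Pareto critical and which finds a $\mu$-approximate Pareto critical point in $O(\mu^{-2})$ iterations. We construct a projection-free method whose limit points are Pareto optimal. It finds a $\mu$-approximate Pareto critical point with $O(\mu^{-2/(1+3\nu)})$ gradient evaluations per objective and $O(\mu^{-2/(1+\nu)})$ linearized subproblems. In high dimension, both bounds are optimal among deterministic methods, for every $\nu\in(0,1]$ and every number of objectives. The method also produces a sequence that converges as a whole to a Pareto optimal point, and whose criticality measure has the optimal rate up to a factor that grows as slowly as desired. Neither the Hölder constant nor the diameter of the feasible set has to be known.

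## 1 Introduction

Many decision problems involve several conflicting criteria and a feasible set onto which projection is expensive. Conditional gradient methods suit such problems because they only minimize linearized models. Assunção, Ferreira and Prudente developed them for smooth and for composite multiobjective problems [1, 2].

Gebrie and Fukuda [8] proposed an adaptive method of this type for convex composite problems with Lipschitz gradients. Their main theorem says that its limit points are Pareto critical. They also obtained the complexity $O(\mu^{-2})$ for making the criticality measure $|\theta|$ at most $\mu$, and the rate $O(1/k)$ for the merit function $u_0$. The best general bound for $|\theta|$ that we found in the multiobjective literature is $O(\mu^{-1/\nu})$, proved by Chen, Tang and Yang [4] for $\nu$-Hölder gradients. Faster rates hold under additional assumptions [9]. The recent variants [5, 23] again guarantee Pareto criticality in the limit. However, a Pareto critical point may be dominated, and conditional gradient iterates may fail to converge even for one objective [3].

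More is known about function values. Conditional gradient sliding [14] is optimal in both gradient evaluations and linear minimizations. It was extended to maxima of smooth functions in [20] and to Hölder gradients in [16]. For one Hölder smooth objective, Zhao attained the optimal number of linear minimizations [21], and then both optimal counts together [22]. These results do not transfer directly to $\theta$, since a value error $\varepsilon$ only gives $|\theta|=O(\varepsilon^{\nu/(1+\nu)})$. The accelerated stationarity bounds of [13] use projections.

Our contribution is a method that improves both the nature of the limit and the complexity.

| Method | Limit points | Evaluations | Subproblems |
|---|---|---|---|
| [8], $\nu=1$ | Pareto critical | $O(\mu^{-2})$ | $O(\mu^{-2})$ |
| [4] | Pareto critical | $O(\mu^{-1/\nu})$ | $O(\mu^{-1/\nu})$ |
| Theorems 1 and 2 | Pareto optimal | $O(\mu^{-2/(1+3\nu)})$ | $O(\mu^{-2/(1+\nu)})$ |

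The constants depend on neither the dimension nor the number of objectives, and Theorem 3 gives matching lower bounds. For $\nu<1$, the upper bounds appear to be new even for one objective. Theorem 1 also provides a convergent companion sequence.

The main tool is Lemma 2, which shows that a bound on the gap survives when the feasible set is contracted. Minimization over contracted sets was used for function values in [7]. Our inner solver builds on sliding [14, 20], Moreau smoothing [19], inexact models [6] and acceleration for Hölder gradients [15]. The companion sequence uses classical Tikhonov regularization.

Section 2 fixes the setting, and Section 3 studies contracted gap functions. Section 4 develops the algorithm, which is analyzed in Section 5. Section 6 proves the lower bounds.

## 2 Preliminaries

The norm is Euclidean, $\preceq$ is the componentwise order, and $e_m=(1,\dots,1)^\top$. We study

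$$\min_{x\in\Omega}\ \mathcal V(x)=(\mathcal V_1(x),\dots,\mathcal V_m(x)),\qquad \mathcal V_i=f_i+g_i, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $D>0$.

**Assumption 1.** There are $\nu\in(0,1]$ and $M>0$ such that, for all $i$:

- **(A1)** $f_i$ is convex and differentiable on $\mathbb R^n$, and $\|\nabla f_i(x)-\nabla f_i(y)\|\le M\|x-y\|^\nu$ for all $x,y$.
- **(A2)** $g_i$ is convex, finite and lower semicontinuous on $\Omega$.

The setting of [8] is the case $\nu=1$ with Lipschitz continuous $g_i$. We put

$$H:=MD^{1+\nu},\qquad p:=\frac{2}{1+3\nu},\qquad q:=\frac2{1+\nu}.$$

The letter $C$ denotes constants that depend only on $\nu$.

A point $x\in\Omega$ is *Pareto optimal* if no $y\in\Omega$ satisfies $\mathcal V(y)\preceq\mathcal V(x)$ and $\mathcal V(y)\ne\mathcal V(x)$. It is *weakly Pareto optimal* if no $y\in\Omega$ is strictly better in every objective. As in [8, 18], let

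$$\psi(x,y):=\max_i\{\langle\nabla f_i(x),y-x\rangle+g_i(y)-g_i(x)\},\qquad\theta(x):=\min_{y\in\Omega}\psi(x,y),$$

$$u_0(x):=\max_{y\in\Omega}\min_i\{\mathcal V_i(x)-\mathcal V_i(y)\}.$$

The point $x$ is *$\mu$-approximate Pareto critical* if $\theta(x)\ge-\mu$, and *Pareto critical* if $\theta(x)=0$. Under convexity, criticality is equivalent to weak Pareto optimality. It does not imply Pareto optimality: for $\mathcal V(x)=x$ on $[0,1]^2$, the method of [8] stops if started at the dominated point $(0,1)$.

We count two operations.

- An **evaluation** returns $f_i(w_i)$ and $\nabla f_i(w_i)$, $i=1,\dots,m$, at chosen points $w_i\in\mathbb R^n$.
- A **subproblem** returns some minimizer of $\max_i\{\ell_i+g_i\}$ over $\Omega$, for chosen affine functions $\ell_i$. We call this minimizer the *answer*.

Values of the $g_i$ are not counted. Computing $\theta(x)$ takes one operation of each kind.

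Write $T_wh(y):=h(w)+\langle\nabla h(w),y-w\rangle$. If $h$ satisfies (A1), then

$$T_wh(y)\le h(y)\le T_wh(y)+\frac{M}{1+\nu}\|y-w\|^{1+\nu}. \tag{2}$$

The function $\pi(x):=\|x\|^{1+\nu}/(1+\nu)$ satisfies (A1) with constant $2^{1-\nu}\le2$; see [17].

Finally, let $\gamma_j:=2/(j+1)$ and $W_j:=j(j+1)/2$. Then $W_j\gamma_j=j$ and $W_j(1-\gamma_j)=W_{j-1}$ for $j\ge1$.

## 3 Contracted Gap Functions

We interpolate between $u_0$ and $\theta$ by restricting the smooth parts to the set $x+t(\Omega-x)$.

**Definition 1.** For $x,y\in\Omega$ and $t\in(0,1]$, let

$$\varphi_i^t(x,y):=\frac{f_i(x+t(y-x))-f_i(x)}{t}+g_i(y)-g_i(x),$$

$$\psi_t(x,y):=\max_i\varphi^t_i(x,y),\qquad\theta_t(x):=\min_{y\in\Omega}\psi_t(x,y).$$

**Lemma 1.** *Let $x,y\in\Omega$ and $0<s\le t\le1$. Then:*

*(a) $\theta(x)\le\theta_s(x)\le\theta_t(x)\le\theta_1(x)=-u_0(x)\le0$.*

*(b) $\theta_t(x)\le\theta(x)+Ht^\nu$.*

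*(c) $\mathcal V(x+t(y-x))\preceq\mathcal V(x)+t\psi_t(x,y)e_m$.*

*Proof.* Difference quotients of a convex function are nondecreasing, and $\psi_1(x,x)=0$. This gives (a). Part (b) follows from (2), and (c) from the convexity of the $g_i$. ∎

**Lemma 2.** *Let $x,y\in\Omega$ and $s,t\in(0,1]$. If $\psi_t(x,y)\le\theta_t(x)+\eta$, then $x^+:=x+t(y-x)$ satisfies*

$$\theta_s(x^+)\ge(1-t)\,\theta_t(x)-\frac ts\,\eta .$$

*Proof.* Fix $v\in\Omega$ and put

$$\tau:=s+t-st\in[t,1],\qquad w:=\frac{(1-s)t\,y+s\,v}{\tau}\in\Omega .$$

Then $x^{++}:=x^++s(v-x^+)$ equals $x+\tau(w-x)$. Define

$$G_i:=f_i(x^{++})-f_i(x)+(1-s)t\,[g_i(y)-g_i(x)]+s\,[g_i(v)-g_i(x)].$$

Convexity of $g_i$ at $w$ gives $\tau\varphi_i^\tau(x,w)\le G_i$. The inequality $g_i(x^+)\le g_i(x)+t[g_i(y)-g_i(x)]$ gives $G_i\le t\varphi_i^t(x,y)+s\varphi_i^s(x^+,v)$. Taking maxima over $i$ and using Lemma 1(a), we get

$$\tau\theta_t(x)\le\tau\theta_\tau(x)\le t\psi_t(x,y)+s\psi_s(x^+,v)\le t\theta_t(x)+t\eta+s\psi_s(x^+,v).$$

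Since $\tau-t=s(1-t)$, the claim follows by minimizing over $v$. ∎

## 4 The Proposed Algorithm and Its Properties

To use Lemma 2, we need a solver for problems of the form

$$\Phi^*:=\min_{y\in\Omega}\Phi(y),\qquad\Phi:=\max_i\{h_i+g_i\}, \tag{3}$$

where the $h_i$ are convex and differentiable on $\mathbb R^n$. The solver receives estimates $\hat M,\hat D>0$, and we write $\hat H:=\hat M\hat D^{1+\nu}$. The estimates are *valid* if every $h_i$ satisfies (A1) with constant $\hat M$ and $\operatorname{diam}\Omega\le\hat D$.

The constructions in Lemmas 3–6 are defined, and have the stated cost, for arbitrary estimates. Their error bounds are asserted for valid estimates.

Fix $a\in\Omega$ and $\delta\in(0,\hat H]$, and put

$$\kappa:=\frac{\hat H}{\delta},\qquad\Lambda:=\frac{\delta\kappa^{q}}{\hat D^2},\qquad N:=\lceil5\kappa^{q/2}\rceil,\qquad\rho:=\frac{1-\nu}{1+3\nu}.$$

Note that $\hat M=\Lambda^{(1+\nu)/2}\delta^{(1-\nu)/2}$. The weighted arithmetic–geometric mean inequality gives

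$$\frac{X^{(1+\nu)/2}\,Y^{(1-\nu)/2}}{1+\nu}\le\frac{X+Y}2\qquad(X\ge0,\ Y>0). \tag{4}$$

If $\nu=1$, let $E_i:=h_i$. If $\nu<1$, let $E_i$ be the tilted Moreau envelope

$$E_i(y):=\min_{w\in\mathbb R^n}\Big\{h_i(w)+\langle\nabla h_i(a),y-w\rangle+\frac\Lambda2\|y-w\|^2\Big\}.$$

The difference $h_i-E_i$ can be much larger than $\delta$. A midpoint step compensates for this in all objectives at once.

**Lemma 3.** *Each $E_i$ is convex, $E_i\le h_i$, and $2h_i\big(\frac{a+y}2\big)\le h_i(a)+E_i(y)+\delta$ for all $y$.*

*Proof.* The case $\nu=1$ follows from convexity. Let $\nu<1$. Partial minimization preserves convexity, and the choice $w=y$ gives $E_i\le h_i$. For every $w$, convexity, (2), and (4) with $X=\Lambda\|y-w\|^2$ and $Y=\delta$ give

$$2h_i\Big(\frac{a+y}2\Big)\le h_i(w)+h_i(a+y-w)\le h_i(w)+h_i(a)+\langle\nabla h_i(a),y-w\rangle+\frac\Lambda2\|y-w\|^2+\delta .$$

Now minimize over $w$. ∎

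**Lemma 4.** *Given $b\in\Omega$, at most $CN^\rho$ evaluations produce affine functions $\ell_1,\dots,\ell_m$ such that*

$$\ell_i(y)\le E_i(y)\le\ell_i(y)+\Lambda\|y-b\|^2+\frac{2\delta}N\qquad\text{for all }y .$$

*Proof.* If $\nu=1$, then $\Lambda=\hat M$ and we take $\ell_i=T_bh_i$. Let $\nu<1$. We treat all indices in parallel and omit $i$. Put

$$Q(w):=\langle\nabla h(a),b-w\rangle+\tfrac\Lambda2\|b-w\|^2 .$$

We maintain a point $w$ and an affine function $A\le h$. Let $c$ be the minimizer of $A+Q$ on $\mathbb R^n$, which is explicit, and let

$$\Gamma:=(h+Q)(w)-(A+Q)(c).$$

We start with $w=b$ and $A=T_bh$. Since $q\ge1$, the initial gap satisfies

$$\Gamma=\frac{\|\nabla h(b)-\nabla h(a)\|^2}{2\Lambda}\le\frac{\hat H^2}{2\Lambda\hat D^2}\le\delta\kappa .$$

A step with parameter $\alpha\in(0,\frac12]$ sets

$$v=(1-\alpha)w+\alpha c,\qquad A^+=(1-\alpha)A+\alpha T_vh,\qquad w^+=(1-\alpha)w+\alpha c^+,$$

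where $c^+$ minimizes $A^++Q$. Let $s:=\|c^+-c\|$, so that $\|w^+-v\|=\alpha s$. By (2) and convexity,

$$(h+Q)(w^+)\le(1-\alpha)(h+Q)(w)+\alpha(T_vh+Q)(c^+)+\frac{\hat M(\alpha s)^{1+\nu}}{1+\nu}.$$

Since $A+Q$ is a quadratic minimized at $c$,

$$(A^++Q)(c^+)=(1-\alpha)\big[(A+Q)(c)+\tfrac\Lambda2s^2\big]+\alpha(T_vh+Q)(c^+).$$

Subtract these relations. Then apply (4) with $X=\Lambda s^2/2$ and $Y=\delta(2\alpha^2)^{(1+\nu)/(1-\nu)}$, noting that $Y\le\delta\alpha(2\alpha)^{1/\rho}$. This yields

$$\Gamma^+\le(1-\alpha)\Gamma+\frac{\hat M(\alpha s)^{1+\nu}}{1+\nu}-\frac\Lambda4s^2\le(1-\alpha)\Gamma+\frac{\alpha\delta}2(2\alpha)^{1/\rho}.$$

Define $\xi_0:=\kappa$, $\alpha_l:=\frac12\min\{1,\xi_l^\rho\}$ and $\xi_{l+1}:=(1-\alpha_l/2)\xi_l$. With the parameters $\alpha_l$, induction gives $\Gamma\le\delta\xi_l$ after $l$ steps. We stop as soon as $\xi_l\le1/N$.

While $\xi_l\ge1$, each step multiplies $\xi_l$ by $3/4$. Afterwards each step increases $\xi_l^{-\rho}$ by at least $\rho/4$, because $(1-x)^{-\rho}\ge1+\rho x$ on $[0,1)$. As $\kappa\le N^2$, the number of steps is at most $2+\log_{4/3}\kappa+4N^\rho/\rho\le CN^\rho$. Each step takes one evaluation.

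At termination, set

$$\ell(y):=\min_{w'}\Big\{A(w')+\langle\nabla h(a),y-w'\rangle+\frac\Lambda2\|y-w'\|^2\Big\}=A(y)-\frac{\|\nabla A-\nabla h(a)\|^2}{2\Lambda}.$$

Then $\ell\le E$, $\ell(b)=(A+Q)(c)$, and $\nabla\ell=\nabla h(a)+\Lambda(b-c)$. Also, $A\le h$ implies $\frac\Lambda2\|w-c\|^2\le\Gamma$. Inserting $w$ into the definition of $E(y)$ gives

$$E(y)\le\ell(y)+\Gamma+\Lambda\langle c-w,y-b\rangle+\tfrac\Lambda2\|y-b\|^2\le\ell(y)+2\Gamma+\Lambda\|y-b\|^2 .$$

Since $\Gamma\le\delta/N$, the proof is complete. ∎

**Lemma 5.** *Let $\Psi=\max_i\{\ell_i+g_i\}$ with affine $\ell_i$, and let $c\in\Omega$ and $\beta>0$. Then $N$ subproblems produce $v,c^+\in\Omega$ such that, for all $u\in\Omega$,*

$$\Psi(v)+\frac\beta2\|v-c\|^2\le\Psi(u)+\frac\beta2\big(\|u-c\|^2-\|u-c^+\|^2\big)+\frac{2\beta\hat D^2}N .$$

*Proof.* Put $\Theta:=\Psi+\frac\beta2\|\cdot-c\|^2$ and $s_0:=c$. For $l=1,\dots,N$, let $w_l$ minimize $\Psi+\beta\langle s_{l-1}-c,\cdot\rangle$ over $\Omega$, which is one subproblem. Set $s_l:=(1-\gamma_l)s_{l-1}+\gamma_lw_l$. Expanding the square, and using the convexity of $\Psi$ and the minimality of $w_l$, we find

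$$\Theta(s_l)\le(1-\gamma_l)\Theta(s_{l-1})+\gamma_l\Big[\Theta(u)-\frac\beta2\|u-s_{l-1}\|^2\Big]+\frac\beta2\gamma_l^2\hat D^2 .$$

Multiply by $W_l$ and sum. As $W_l\gamma_l^2\le2$,

$$W_N[\Theta(s_N)-\Theta(u)]\le-\frac\beta2\sum_{l=1}^Nl\,\|u-s_{l-1}\|^2+N\beta\hat D^2 .$$

Take $v:=s_N$ and $c^+:=W_N^{-1}\sum_{l=1}^N l\,s_{l-1}$, and apply Jensen's inequality. ∎

**Lemma 6.** *At most $C\kappa^p$ evaluations and $C\kappa^q$ subproblems produce $a^+\in\Omega$ with*

$$\Phi(a^+)-\Phi^*\le\tfrac12(\Phi(a)-\Phi^*)+2\delta .$$

*Proof.* Set $y_0=c_0=a$. For $j=1,\dots,N$:

1. Apply Lemma 4 at $b_j:=(1-\gamma_j)y_{j-1}+\gamma_jc_{j-1}$, and let $\Psi_j:=\max_i\{\ell_i+g_i\}$.
2. Apply Lemma 5 to $\Psi_j$, $c_{j-1}$ and $\beta_j:=4\Lambda/j$, obtaining $v_j$ and $c_j$.
3. Set $y_j:=(1-\gamma_j)y_{j-1}+\gamma_jv_j$.

Return $a^+:=(a+y_N)/2$. This takes at most $CN^{1+\rho}\le C\kappa^p$ evaluations and $N^2\le C\kappa^q$ subproblems.

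Let $\Xi:=\max_i\{E_i+g_i\}$, so that $\Psi_j\le\Xi\le\Phi$, and let $u$ solve (3). We have $y_j-b_j=\gamma_j(v_j-c_{j-1})$ and $\Lambda\gamma_j\le\beta_j/2$. Lemma 4, the convexity of $\Psi_j$ and Lemma 5 therefore give

$$\begin{aligned}\Xi(y_j)&\le(1-\gamma_j)\Xi(y_{j-1})+\gamma_j\Big[\Psi_j(v_j)+\frac{\beta_j}2\|v_j-c_{j-1}\|^2\Big]+\frac{2\delta}N\\&\le(1-\gamma_j)\Xi(y_{j-1})+\gamma_j\Big[\Phi^*+\frac{\beta_j}2\big(\|u-c_{j-1}\|^2-\|u-c_j\|^2\big)+\frac{2\beta_j\hat D^2}N\Big]+\frac{2\delta}N .\end{aligned}$$

Multiplying by $W_j$ and summing, we obtain $W_N[\Xi(y_N)-\Phi^*]\le10\Lambda\hat D^2+2\delta W_N$. Hence

$$\Xi(y_N)-\Phi^*\le\frac{20\Lambda\hat D^2}{N^2}+2\delta\le3\delta .$$

Finally, Lemma 3 and the convexity of the $g_i$ give $2\Phi(a^+)\le\Phi(a)+\Xi(y_N)+\delta$. ∎

**Procedure** $\mathrm{Minimax}(\Phi,x,\varepsilon;\hat M,\hat D)$. Given $x\in\Omega$, let $a$ minimize $\max_i\{T_xh_i+g_i\}$ over $\Omega$, and set $\Delta:=\hat H$. While $\Delta>\varepsilon$, apply Lemma 6 with $\delta=\Delta/8$ and replace $(a,\Delta)$ by $(a^+,3\Delta/4)$. Return $a$.

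We say that a computation has *level* $K$ if it uses at most $C(1+K)^p$ evaluations and $C(1+K)^q$ subproblems.

**Proposition 1.** *Minimax has level $\hat H/\varepsilon$ and returns a point $a\in\Omega$. If the estimates are valid, then $\Phi(a)\le\Phi^*+\varepsilon$.*

*Proof.* The successive values $\kappa=8(4/3)^l$ are smaller than $8\hat H/\varepsilon$, so the costs form geometric sums of the stated size. For valid estimates, $\Phi(a)-\Phi^*\le\Delta$ holds initially by (2), and Lemma 6 preserves it. ∎

For $m=1$, these counts are due to Zhao [22]. For $\nu=1$, they correspond to those of [14, 20]. We now pass from function values to $\theta$ without changing the order of either count.

**Procedure** $\mathrm{Contract}(\mathcal V,x,\mu;\hat M,\hat D)$. Let $J$ be the least positive integer with $\hat H2^{-J\nu}\le\mu/2$. Put $v_0:=x$, $t_j:=2^{-j}$ and $\eta_j:=\mu/(8(j+1)^2)$. For $j=0,\dots,J-1$:

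1. Compute $y_j:=\mathrm{Minimax}(\psi_{t_j}(v_j,\cdot),v_j,\eta_j;\hat Mt_j^\nu,\hat D)$.
2. If $\psi_{t_j}(v_j,y_j)>0$, replace $y_j$ by $v_j$.
3. Set $v_{j+1}:=v_j+t_j(y_j-v_j)$.

Return $v_J$.

**Proposition 2.** *Contract has level $\hat H/\mu$ and returns $v\in\Omega$ with $\mathcal V(v)\preceq\mathcal V(x)$. If the estimates are valid for the $f_i$, then*

$$\theta(v)\ge-\mu\qquad\text{and}\qquad\psi_1(x,v)\le\theta_1(x)+\mu .$$

*Proof.* The function $\psi_t(v_j,\cdot)$ has the form (3), with $\nabla h_i(y)=\nabla f_i(v_j+t(y-v_j))$. Contraction therefore multiplies the Hölder constant by $t^\nu$.

With $K:=\hat H/\mu$, stage $j$ has level $8K(j+1)^22^{-j\nu}$. The $p$-th and $q$-th powers of $(j+1)^22^{-j\nu}$ are summable, and $J\le C(1+\log(1+K))$. Hence the whole procedure has level $K$. Since $\psi_{t_j}(v_j,y_j)\le0$, Lemma 1(c) gives $\mathcal V(v_{j+1})\preceq\mathcal V(v_j)$.

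Let the estimates be valid. By Proposition 1, $\psi_{t_j}(v_j,y_j)\le\theta_{t_j}(v_j)+\eta_j$, and a replacement of $y_j$ only lowers the left side. Lemma 2 gives

$$\theta_{t_{j+1}}(v_{j+1})\ge(1-t_j)\theta_{t_j}(v_j)-2\eta_j .$$

As $t_0=1$ and $\theta_t\le0$, it follows that $\theta_{t_J}(v_J)\ge-2\sum_j\eta_j\ge-\mu/2$. Lemma 1(b) and the choice of $J$ yield $\theta(v_J)\ge-\mu$. Finally, $\psi_1(x,v_J)\le\psi_1(x,v_1)\le\theta_1(x)+\eta_0$. ∎

We can now state the method.

---

**Algorithm 1. Contracting generalized conditional gradient method**

Choose $x_0\in\Omega$ and any $M_0,D_0>0$. Choose numbers $\omega_k\to\infty$ with $\omega_0=1$ and $\omega_k\le\omega_{k+1}\le2\omega_k$. Let $\mathcal U\subset\mathbb R^m$ consist of the coordinate unit vectors divided by positive integers, and let $\{d_k\}\subset\mathcal U$ visit every element of $\mathcal U$ infinitely often. Put

$$\mu_k:=8^{-k}M_0D_0^{1+\nu},\quad r_k:=\omega_k\mu_k,\quad\sigma_k:=8^{-k}\omega_k^2M_0,\quad P_k:=\omega_k^{1/3}(M_0,D_0).$$

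Set $(\hat M,\hat D):=(M_0,D_0)$ and $k:=0$.

**STEP 1. Dominance test.** Let $\Phi_k(y):=\max_i\{\mathcal V_i(y)-\mathcal V_i(x_k)+(d_k)_i\}$, and compute $y:=\mathrm{Minimax}(\Phi_k,x_k,r_k/4;P_k)$. If $\Phi_k(y)\le3r_k/4$, the test *succeeds* and $x_k':=y$. Otherwise $x_k':=x_k$.

**STEP 2. Contraction.** Compute $v:=\mathrm{Contract}(\mathcal V,x_k',\mu_{k+1};\hat M,\hat D)$ and $\theta(v)$. If $\theta(v)\ge-\mu_{k+1}$, set $x_{k+1}:=v$ and go to STEP 4.

**STEP 3. Adaptation.** Consider the answers received in the last execution of STEP 2, including the one for $\theta(v)$. If one of them is farther than $\hat D/2$ from $x_k'$, double $\hat D$. Otherwise double $\hat M$. Return to STEP 2.

**STEP 4. Anchoring.** Let $\tilde{\mathcal V}$ be obtained by adding $\sigma_{k+1}\pi(\cdot-x_0)$ to every $f_i$. Compute $z_{k+1}:=\mathrm{Contract}(\tilde{\mathcal V},x_{k+1},r_{k+1};P_{k+1})$. Increase $k$ by one and go to STEP 1.

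---

**Remark 1.**

(a) For $\nu=1$, every evaluation is made at a single feasible point, so it is an ordinary function and Jacobian evaluation.

(b) For $\nu<1$, the method also evaluates gradients outside $\Omega$, and $\nu$ is an input. The parameter-free method of [4] requires neither.

(c) Our subproblems have the same form as those of [8], but their affine parts are general, as in [20]. We assume that they are solved exactly, whereas [8] permits a relative error.

**Lemma 7.** *STEP 3 is executed finitely often, and at all times*

$$\hat H\le\bar H:=\max\{M_0,2M\}\,\max\{D_0,4D\}^{1+\nu}.$$

*Proof.* The estimate $\hat D$ is doubled only if $\hat D<2D$. Suppose that $\hat M$ is doubled. Let $\Omega'\subset\Omega$ be the convex hull of $x_k'$ and the answers considered in STEP 3. Then $\operatorname{diam}\Omega'\le\hat D$.

Contract accesses the feasible set only through its starting point and the answers, and every answer is also a minimizer over $\Omega'$. The failed run is therefore a run of Contract on $\Omega'$. Moreover, $\theta(v)$ is the same for $\Omega'$ and $\Omega$. If $\hat M\ge M$, Proposition 2 applied on $\Omega'$ would give $\theta(v)\ge-\mu_{k+1}$, a contradiction. Thus $\hat M$ is doubled only if $\hat M<M$. Both claims follow. ∎

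**Lemma 8.** *The vectors $B_k:=\mathcal V(x_k)+r_ke_m$ satisfy $B_{k+1}\preceq B_k$. If the test in iteration $k$ succeeds, then $B_{k+1}\preceq B_k-d_k$.*

*Proof.* We have $r_{k+1}\le r_k/4$, so Proposition 2 gives $B_{k+1}\preceq\mathcal V(x_k')+\frac14r_ke_m$. If the test succeeds, then $\mathcal V(x_k')\preceq\mathcal V(x_k)+\frac34r_ke_m-d_k$. Otherwise $x_k'=x_k$. ∎

## 5 Convergence Analysis

We begin with the result that strengthens the main theorem of [8].

**Theorem 1.** *Under Assumption 1, the sequences generated by Algorithm 1 have the following properties.*

*(a) $\mathcal V(x_k)$ converges to a vector $v^*\preceq\mathcal V(x_0)+\mu_0e_m$. Every limit point of $\{x_k\}$ is Pareto optimal and has value $v^*$.*

*(b) The whole sequence $\{z_k\}$ converges to a Pareto optimal point $x^*$, namely the point of $\Omega$ with value $v^*$ that is closest to $x_0$.*

*(c) $|\theta(x_k)|\le\mu_k$ for all $k\ge1$. For all large $k$,*

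$$|\theta(z_k)|\le\big(1+(D/D_0)^{1+\nu}\big)\,\omega_k^2\mu_k .$$

*Proof.* Since $\omega_k\le2^k$, we have $r_k\to0$ and $\sigma_k\le2^{-k}M_0$. The smooth parts of $\tilde{\mathcal V}$ thus satisfy (A1) with constant $M+2M_0$. As $\omega_k\to\infty$, the estimates used in STEPS 1 and 4 are valid for all large $k$.

(a) Each $\mathcal V_i$ is bounded below on $\Omega$. By Lemma 8, $B_k$ decreases to some $v^*$. Hence $\mathcal V(x_k)\to v^*$ and

$$v^*\preceq\mathcal V(x_k)+r_ke_m\qquad\text{for all }k. \tag{5}$$

By lower semicontinuity, the convex set $X^*:=\{u\in\Omega:\mathcal V(u)\preceq v^*\}$ is closed and contains every limit point of $\{x_k\}$. In particular, it is nonempty.

Suppose that $u\in X^*$ and $\mathcal V(u)\ne v^*$. Then $\mathcal V(u)\preceq v^*-2d$ for some $d\in\mathcal U$. Convexity and (5) give

$$\mathcal V\Big(\frac{x_k+u}2\Big)\preceq\mathcal V(x_k)+\frac{r_k}2e_m-d .$$

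Thus $\min_\Omega\Phi_k\le r_k/2$ whenever $d_k=d$. By Proposition 1, the test succeeds for all large such $k$. Lemma 8 then gives $B_{k+1}\preceq B_k-d$ infinitely often, which contradicts the convergence of $B_k$.

Therefore $\mathcal V\equiv v^*$ on $X^*$. A point dominating an element of $X^*$ would itself belong to $X^*$, so all elements of $X^*$ are Pareto optimal.

(b) Let $x^*$ be the projection of $x_0$ onto $X^*$, and let $k$ be large. Apply the second inequality of Proposition 2 to $\tilde{\mathcal V}$, compare with $x^*$, and use (5):

$$\psi_1(x_k,z_k)+\sigma_k\pi(z_k-x_0)\le\psi_1(x_k,x^*)+\sigma_k\pi(x^*-x_0)+r_k\le2r_k+\sigma_k\pi(x^*-x_0). \tag{6}$$

By Lemma 1(a) and STEP 2, $\psi_1(x_k,z_k)\ge\theta(x_k)\ge-r_k$. Since $r_k/\sigma_k=D_0^{1+\nu}/\omega_k$, it follows that

$$\pi(z_k-x_0)\le\pi(x^*-x_0)+3D_0^{1+\nu}/\omega_k .$$

Inequality (6) also gives $\limsup_k\psi_1(x_k,z_k)\le0$, and hence $\limsup_k\mathcal V_i(z_k)\le v_i^*$ for all $i$. Every limit point $\bar z$ of $\{z_k\}$ therefore lies in $X^*$ and satisfies $\|\bar z-x_0\|\le\|x^*-x_0\|$. So $\bar z=x^*$, and compactness gives $z_k\to x^*$.

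(c) The first bound is enforced in STEP 2. For large $k$, Proposition 2 shows that $z_k$ is $r_k$-approximate Pareto critical for $\tilde{\mathcal V}$. For $y\in\Omega$, the regularization changes $\psi(z_k,y)$ by $\sigma_k\langle\nabla\pi(z_k-x_0),y-z_k\rangle$, whose absolute value is at most $\sigma_kD^{1+\nu}$. Thus $|\theta(z_k)|\le r_k+\sigma_kD^{1+\nu}$, which implies the second bound. ∎

**Theorem 2.** *Under Assumption 1, for every $k\ge1$, Algorithm 1 computes $x_k$ and $z_k$ with at most $C(\bar H/\mu_k)^p$ evaluations and $C(\bar H/\mu_k)^q$ subproblems in total. Consequently, for every $\mu\in(0,\mu_0]$, it finds a $\mu$-approximate Pareto critical point with at most*

$$C\Big(\frac{\bar H}\mu\Big)^{\frac2{1+3\nu}}\text{ evaluations}\qquad\text{and}\qquad C\Big(\frac{\bar H}\mu\Big)^{\frac2{1+\nu}}\text{ subproblems}.$$

*If $M_0\le M$ and $D_0\le D$, then $\bar H\le32H$.*

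*Proof.* An execution of STEP 2 in iteration $j$ has level $\hat H/\mu_{j+1}\ge1$. This ratio at least doubles from each execution to the next, whether the execution is accepted or not. By Lemma 7, it is at most $\bar H/\mu_k$ for $j<k$. The costs of STEP 2 thus form geometric sums of the required size.

The value of $\hat H$ associated with $P_j$ is $\omega_j^{(2+\nu)/3}\mu_0\le\omega_j\mu_0$. Hence STEPS 1 and 4 of iteration $j$ have levels $4\mu_0/\mu_j$ and $\mu_0/\mu_{j+1}$. Both are at most $\bar H/\mu_{j+1}$, and we sum geometrically again.

For the second claim, take the least $k\ge1$ with $\mu_k\le\mu$. Then $\mu_k\ge\mu/8$, and Theorem 1(c) applies. The last claim follows from the definition of $\bar H$. ∎

**Corollary 1.** *Suppose that $T$ evaluations and $S$ subproblems have been used, and that $x_k$, $k\ge1$, is the latest iterate. Then*

$$u_0(x_k)\le|\theta(x_k)|\le C\bar H\min\big\{T^{-(1+3\nu)/2},\,S^{-(1+\nu)/2}\big\}.$$

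*Proof.* Theorem 2 gives $T\le C(\bar H/\mu_{k+1})^p$ and $S\le C(\bar H/\mu_{k+1})^q$. Combine these with Lemma 1(a) and $|\theta(x_k)|\le8\mu_{k+1}$. ∎

Under the assumptions of [8], both $u_0$ and $|\theta|$ are thus $O(1/T^2)$ after $T$ Jacobian evaluations.

**Remark 2.**

(a) If at least one $\mathcal V_i$ is strictly convex, then $X^*$ is a singleton, because $\mathcal V_i$ is constant on it. In this case $\{x_k\}$ itself converges.

(b) Algorithm 1 is monotone only up to the summable tolerances $r_k$. If STEP 1 is replaced by $x_k':=x_k$, then $\mathcal V(x_k)$ is nonincreasing, and Theorem 2 and Corollary 1 hold with the same proofs. Limit points are then weakly Pareto optimal, since $u_0$ is lower semicontinuous.

## 6 Lower Complexity Bounds

Let $g_i\equiv0$. We consider deterministic methods that are given $n,m,\nu,M,D$ and $x_0$, learn the $f_i$ and $\Omega$ only through the two operations, and always return a feasible point. A subproblem may be answered by any of its minimizers.

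The following proof adapts the smoothing construction of [10] and the simplex construction of [11, 12] to operations that involve $m$ objectives at once.

**Theorem 3.** *Fix $m\ge1$, $\nu\in(0,1]$, $M,D>0$, and such a method. Denote its output by $x$.*

*(a) If it uses at most $T$ evaluations and $n\ge(m+1)(T+1)$, then on some instance*

$$|\theta(x)|\ge u_0(x)\ge\tfrac1{96}H(T+1)^{-(1+3\nu)/2}.$$

*(b) If it uses at most $S$ subproblems and $n\ge(m+1)(S+1)$, then on some instance, with some choice of answers,*

$$|\theta(x)|\ge u_0(x)\ge\tfrac1{16}H(S+1)^{-(1+\nu)/2}.$$

*In each case the other operation may be used arbitrarily often.*

*Proof.* Put $R:=D/2$. We may assume that the method uses its whole budget. In both parts all $f_i$ equal one function $f$, so $u_0(x)=f(x)-\min_\Omega f$.

(a) Let $\Omega$ be the ball of radius $R$ around $x_0=0$, with a fixed rule for choosing answers. Put $P:=T+1$ and $\lambda:=R/(6P^{3/2})$. For orthonormal vectors $a_1,\dots,a_P$, define

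$$\phi_j(y):=\max_{l\le j}\{\langle a_l,y\rangle-3\lambda(l-1)\},\qquad F_j(y):=\min_w\Big\{\phi_j(w)+\frac{\|w-y\|^2}{2\lambda}\Big\}.$$

Since $\phi_j$ is convex and $1$-Lipschitz, the minimizing $w$ lies within distance $\lambda$ of $y$, and $\phi_j-\lambda/2\le F_j\le\phi_j$. Moreover,

$$\|\nabla F_j(y)-\nabla F_j(y')\|\le\min\{2,\|y-y'\|/\lambda\}\le2\lambda^{-\nu}\|y-y'\|^\nu .$$

Thus $f:=\frac12M\lambda^\nu F_P$ satisfies (A1).

When the $j$-th evaluation is requested, choose $a_j$ orthogonal to $a_1,\dots,a_{j-1}$ and to all points submitted so far, including the current ones. Reply using $\frac12M\lambda^\nu F_j$. At the end, choose $a_P$ in the same way and also orthogonal to $x$. The bound on $n$ permits these choices.

If $y$ belongs to the $j$-th request, then $\langle a_l,y\rangle=0$ for all $l\ge j$. Hence $\phi_P=\phi_j$ on the closed ball of radius $\lambda$ around $y$. So $F_P$ and $F_j$ have the same value and gradient at $y$, and all replies are correct for $f$.

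Finally, $F_P(x)\ge-3\lambda T-\lambda/2\ge-R/(2\sqrt P)$. At the feasible point $-RP^{-1/2}\sum_la_l$, we have $F_P\le-R/\sqrt P$. Therefore

$$u_0(x)\ge\frac{M\lambda^\nu R}{4\sqrt P}\ge\frac H{96}P^{-(1+3\nu)/2}.$$

(b) Let $f:=\frac M2\pi$ and $x_0:=Ra_0$ for a unit vector $a_0$. We choose orthonormal vectors $a_0,\dots,a_S$ and set

$$\Omega':=\operatorname{conv}\{Ra_0,\dots,Ra_S\},\qquad\Omega:=\operatorname{conv}(\Omega'\cup\{0\}).$$

When the $j$-th subproblem is requested, choose $a_j$ orthogonal to $a_0,\dots,a_{j-1}$ and to the slopes of all affine functions submitted so far, including the current ones. Take a minimizer of $\max_i\ell_i$ over $\operatorname{conv}\{0,Ra_0,\dots,Ra_{j-1}\}$. Transfer its weight on the vertex $0$ to $Ra_j$, and return the resulting point.

For this request, $\ell_i(Ra_l)=\ell_i(0)$ for all $i$ and all $l\ge j$. The answer is therefore a minimizer over $\Omega$. It lies in $\Omega'$, so it is also a minimizer over $\Omega'$.

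The run is thus consistent with both feasible sets, and feasibility forces $x\in\Omega'$. Hence $\|x\|\ge R/\sqrt{S+1}$. On the instance with feasible set $\Omega$,

$$u_0(x)=f(x)\ge\frac M4\Big(\frac R{\sqrt{S+1}}\Big)^{1+\nu}\ge\frac H{16}(S+1)^{-(1+\nu)/2}.\qquad∎$$

## Conclusion

We have given a projection-free method for convex composite multiobjective problems whose limit points are Pareto optimal. It attains the optimal dimension-free numbers of evaluations and of subproblems simultaneously, for both $\theta$ and $u_0$. Its companion sequence converges to a Pareto optimal point and loses only the factor $\omega_k^2$ in the rate.

We have not determined whether this factor can be removed, or whether both optimal counts can be kept when $\nu$ is unknown. The results are theoretical, and we report no numerical experiments.
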